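# Pessimistic Priors Must Leave the Model

Claude

*Autonomous unpublished manuscript*

## Contributions

1. Section 5.1 gives a linear Gaussian world model with seven parameters in which, for every prior and all large sample sizes, the Bayes-optimal policy has constant worst-case regret. The data cover the optimal policy.
   *Context:* Known failures under partial coverage concern particular rules, such as the plug-in rule. This one holds for all priors.
2. Section 5.2 determines the regret of the best of $m$ priors on a class of $M$ models. Up to a square-root logarithm, it is $M/m^2$ times the parametric rate.
   *Context:* Max-min pessimism depends only logarithmically on $M$ (Uehara & Sun, 2022).
3. Section 6 gives a conjugate prior on an enlarged model whose exact Bayes-optimal policy competes with every covered policy, for all linear Gaussian world models.
   *Context:* The bounds of Fellows et al. (2025) and Xiong et al. (2026) also require accuracy along policies other than the comparator.

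## Abstract

Bayesian offline reinforcement learning (RL) plans against a posterior over world models. When coverage is limited, it has been proposed that a pessimistic prior should supply the missing caution. We ask whether such a prior exists, and find that within the model class the answer is in general no. For one fixed seven-parameter Gaussian world model, no sequence of priors is uniformly consistent under coverage of the optimal policy. For classes of $M$ models, the best prior needs order $M^2$ samples in the worst case, where pessimism needs order $\log M$. Closing this gap by tuning takes about $\sqrt M$ candidate priors, even with free online evaluation, and that many suffice. A pessimistic prior does exist for linear Gaussian models once the agent believes that the environment might halt, although it never does.

## 1 Introduction

An offline agent should succeed whenever its dataset covers an optimal policy, whatever else the dataset omits. Pessimistic algorithms meet this standard (Jin et al., 2021; Rashidinejad et al., 2021; Uehara & Sun, 2022). Fellows et al. (2025) take a different route with SOReL, which infers a posterior over dynamics and deploys the Bayes-optimal policy. They bound its regret through the posterior information loss (PIL), and tune the inference procedure offline.

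Their bound takes a supremum of the PIL over all policies, so it is informative only under broad coverage. For narrower datasets, their Section 6.1 suggests a pessimistic prior, without constructing one. This raises two questions.

**Question I: is there a prior whose Bayes-optimal policy needs only coverage of the optimal policy?** There is reason to expect one. The prior may depend on the sample size and may discount optimistic models as steeply as we like.

**Question II: if no single prior works, how many must a tuning procedure try?**

We answer Question I negatively for priors on the model class, and Question II with nearly matching bounds. The obstacle is that the logging policy may depend on the environment, as it must if it is to cover the optimal policy. It can then collect data that refute almost every neighbour of the true model while leaving a distant region untouched. We then show that adding an absorbing state to the model removes the obstacle for linear Gaussian dynamics.

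## 2 Preliminaries

We write $\Psi$ for the standard normal distribution function and $\|w\|_\Sigma^2=w^\top\Sigma w$. Logarithms are natural.

### 2.1 Offline Reinforcement Learning

At a state-action pair $x=(s,a)$, the environment emits an outcome $y$. The reward $r\in[0,1]$ and the next state are known functions of $(x,y)$, and the initial distribution is known. A *world model* is a family $\{P_\theta(x):\theta\in\Theta\}$ of outcome distributions with positive densities $p_\theta(y|x)$ relative to a common measure. It is *linear Gaussian* if $\Theta=\mathbb R^d$ and $P_\theta(x)=\mathcal N(\Phi(x)\theta,I)$ for known matrices $\Phi(x)$.

Policies may depend on the whole history. We use normalised returns:
$$J^\pi(\theta)=(1-\gamma)\,\mathbb E^\pi_\theta\sum_{t\ge0}\gamma^tr_t,\qquad J^\star(\theta)=\sup_\pi J^\pi(\theta),\qquad \mathrm{Regret}(\pi,\theta)=J^\star(\theta)-J^\pi(\theta).$$
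Let $\rho^\pi=(1-\gamma)\sum_t\gamma^t\,\mathbb P^\pi_{\theta^\star}(x_t\in\cdot)$ be the discounted occupancy under the true parameter $\theta^\star$. The dataset $\mathcal D_N$ consists of $N$ independent pairs with $x_i\sim\mu$ and $y_i\sim P_{\theta^\star}(x_i)$. We call $(\theta^\star,\mu)$ an *instance*.

## 3 Related Work

### 3.1 Pessimism and Bayesian Offline RL

Ghosh et al. (2022) argue for deploying Bayes-adaptive policies from offline data. Ni et al. (2025) and Xiong et al. (2026) analyse such policies using coverage of both the optimal and the Bayes-optimal policy. Uehara & Sun (2022) obtain partial-coverage guarantees for posterior sampling, on average over the prior.

The closest positive result is due to Nguyen-Tang & Arora (2023), who obtain frequentist guarantees from a prior tilted against the value of the current policy. Their prior changes at each step of an actor-critic loop, so their output is not obtained by planning in one posterior. Theorem 2 shows that planning in one posterior can cost exponentially more.

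Rashidinejad et al. (2021) and Li et al. (2022) show that the plug-in rule can fail under partial coverage. In the converse direction to ours, Petrik et al. (2023) show that lower confidence bounds can have poor Bayesian regret.

### 3.2 Limits of Bayesian Procedures

Robins & Ritov (1997) and Ritov et al. (2014) exhibit infinite-dimensional estimation problems in which Bayesian procedures that ignore the sampling design fail. Theorem 1 is in that tradition, but its model is finite-dimensional and the successful method also ignores the design probabilities. Ryabko (2016) proves a lower bound for every prior in misspecified sequence prediction, whereas our models are well specified. We know of no earlier lower bound that separates every prior from pessimism in offline RL.

## 4 Bayesian Offline RL

### 4.1 Posterior and Planner

As in Fellows et al. (2025), a prior $P$ yields the posterior and objective
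$$P(d\theta\,|\,\mathcal D_N)\propto P(d\theta)\prod_{i=1}^Np_\theta(y_i|x_i),\qquad J^\pi_{\rm Bayes}=\int J^\pi(\theta)\,P(d\theta\,|\,\mathcal D_N).$$
A maximiser $\hat\pi$ is *Bayes-optimal*. We assume that maximisers exist, as they do in our constructions, and fix a measurable *planner* that selects one for each posterior. Its output for the point mass at $\theta$ is denoted by $\pi_\theta$. The PIL is
$$\mathcal I_N^\pi=\mathbb E_{\theta\sim P(\cdot|\mathcal D_N)}\,\mathbb E_{x\sim\rho^\pi}\,\mathrm{KL}\big(P_{\theta^\star}(x)\,\|\,P_\theta(x)\big).$$
The arithmetico-geometric distribution in the original definition equals $\rho^\pi$, because $\sum_{i\ge t}(1-\gamma)^2\gamma^i=(1-\gamma)\gamma^t$.

### 4.2 Coverage

An instance is *$C$-covered* if $\rho^{\pi_{\theta^\star}}\le C\mu$. The corresponding parametric rate is
$$\epsilon=\sqrt{\frac{C}{(1-\gamma)N}}.$$
Priors may depend on the world model, $N$, $\gamma$ and $C$, but not on the unknown instance. The minimax theorem does not provide a good prior of this kind. A least favourable prior lives on pairs $(\theta,\mu)$, and its posterior uses the likelihood of the $x_i$, which the update above omits.

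## 5 Regret Analysis

All proofs are in Appendix A.

### 5.1 A Model in Which Every Prior Fails

**Theorem 1.** *There are a linear Gaussian world model with $d=7$ and a constant $n_0$ with the following property. Whenever $(1-\gamma)N\ge n_0$, every prior on $\mathbb R^7$ admits a $2$-covered instance with $\|\theta^\star\|\le2$ on which, with probability at least $1/4$, every Bayes-optimal policy has regret at least $1/6$.*

The model does not depend on $N$, and the prior need not be supported on the ball containing $\theta^\star$. The theorem concerns uniformity over instances, so it does not contradict the fixed-instance asymptotics of Fellows et al. (2025).

The hard parameters lie on three segments, indexed cyclically. The action that is optimal on segment $j$ is also within $O(\epsilon)$ of optimal on segment $j+1$. The logger plays this action half of the time. Otherwise it plays an unrewarded action that measures position along segment $j$ but cannot see position along segment $j+1$.

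These data refute nearly all the prior mass on the true segment and none on its successor, as in the paradox of Lindley (1957). The planner then accepts a constant loss at the truth for a tiny gain on segment $j+1$. Preventing this would require every segment to have more prior mass than its successor.

### 5.2 The Price of a Prior and the Value of Tuning

We now allow $m$ priors, with Bayes-optimal policies $\hat\pi_1,\dots,\hat\pi_m$, and let an oracle select the best policy in the true environment:
$$\mathfrak R(M,m)=\sup_{|\Theta|=M}\ \inf_{P_1,\dots,P_m}\ \sup_{C\text{-covered }(\theta^\star,\mu)}\ \mathbb E\Big[\min_{l\le m}\mathrm{Regret}(\hat\pi_l,\theta^\star)\Big].$$
The outer supremum is over world models with $M$ members and their planners. A lower bound on $\mathfrak R$ applies to every rule for choosing among the priors, including the PIL, the predictive median and online evaluation.

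**Theorem 2.** *There are universal constants $c_1,c_2>0$ such that, if $C\ge2$, $\epsilon\le1/2$, $M\ge2$ and $M\ge2^{16}m^2\log M$, then*
$$c_1\min\Big\{1,\frac{M}{m^2}\,\epsilon\Big\}\ \le\ \mathfrak R(M,m)\ \le\ c_2\,\frac{M}{m^2}\,\epsilon\,\sqrt{\log(M/\epsilon)}.$$
*The lower bound uses Gaussian outcomes and holds for every planner. It still holds if each candidate raises the likelihood to its own positive power.*

In comparison, max-min pessimism has expected regret at most $10\epsilon\sqrt{\log(M/\epsilon)}$ (Appendix A.4). The best single prior is therefore exponentially worse in the statistical complexity $\log M$.

For $m=1$, the upper bound is attained by $P(\theta)\propto e^{-\omega J^\star(\theta)}$ with a suitable $\omega$. This reverses the optimistic tilt of Zhang (2022). The square in $m^2$ arises because tuning helps twice. Half of the candidates are spent on policies that are good for many models at once, and the other half split up the remaining models.

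## 6 Methods

### 6.1 The Halting Prior

Consider any linear Gaussian world model. Fix $B>0$ and an integer $\lambda\ge3$, and add parameters $w_1,\dots,w_\lambda\in\mathbb R^d$. At $x$, the enlarged model emits $y\sim\mathcal N(\Phi(x)\theta,I)$ with probability
$$\exp\Big(-\tfrac12\sum_{j=1}^\lambda\|\Phi(x)w_j\|^2\Big).$$
Otherwise it *halts*, paying zero at that step and forever after. Under the *halting prior*, $\theta,w_1,\dots,w_\lambda$ are independent $\mathcal N(0,B^2I)$ vectors.

The true environment has $w_j=0$, so the dataset contains no halts. Put
$$\Sigma=B^{-2}I+\sum_i\Phi(x_i)^\top\Phi(x_i),\qquad \hat\theta=\Sigma^{-1}\sum_i\Phi(x_i)^\top y_i.$$
Bayes' rule gives independent posteriors $\theta\sim\mathcal N(\hat\theta,\Sigma^{-1})$ and $w_j\sim\mathcal N(0,\Sigma^{-1})$.

Let $T$ be an independent time with $\mathbb P(T=t)=(1-\gamma)\gamma^t$, so that $J^\pi(\theta)=\mathbb E^\pi_\theta[r_T]$. Integrating out the $w_j$ gives the Bayesian objective
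$$J^\pi_{\rm halt}=\mathbb E_{\theta\sim\mathcal N(\hat\theta,\Sigma^{-1})}\,\mathbb E^\pi_\theta\big[r_T\det(I+G_T)^{-\lambda/2}\big],\tag{1}$$
where $G_T=\sum_{t\le T}\Sigma^{-1/2}\Phi(x_t)^\top\Phi(x_t)\Sigma^{-1/2}$ sums over the rollout. Rewards are thus discounted by the information gain $\frac12\log\det(I+G_T)$ accumulated in reaching them.

The ingredients have precedents. MOReL adds a halting state after inspecting the data (Kidambi et al., 2020). Tiapkin et al. (2022) place prior mass on an optimistic pseudo-state, and Jin et al. (2021) interpret pessimistic penalties as information gain. Here the penalty follows from exact conditioning of a prior fixed in advance.

### 6.2 A Single-Policy PIL Bound

Let $v(x)=\mathrm{tr}(\Phi(x)\Sigma^{-1}\Phi(x)^\top)$. Let $\mathcal I^\pi_N$ be the PIL of $\mathcal N(\hat\theta,\Sigma^{-1})$, and let $\mathcal V_N^\pi=\frac12\mathbb E_{\rho^\pi}v$ be its predictive variance term. Put $\bar Q=d+\|\hat\theta-\theta^\star\|_\Sigma^2$.

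**Theorem 3.** *Let $\hat\pi$ be Bayes-optimal for the halting prior. For every dataset and every policy $\pi$,*
$$J^\pi_{\rm halt}\le J^\pi(\theta^\star)+\frac{\bar Q}{\lambda-2},\tag{2}$$
$$J^\pi(\theta^\star)-J^{\hat\pi}(\theta^\star)\le3\sqrt{\frac{\mathcal I_N^\pi}{1-\gamma}}+\frac{\lambda\mathcal V_N^\pi}{1-\gamma}+\frac{\bar Q}{\lambda-2}.\tag{3}$$
*If $\|\theta^\star\|\le B$, $\epsilon\le1$ and $\lambda=2+\lceil1/\epsilon\rceil$, then every $\pi$ with $\rho^\pi\le C\mu$ satisfies*
$$\mathbb E\big[J^\pi(\theta^\star)-J^{\hat\pi}(\theta^\star)\big]\le15\,d\,\epsilon.\tag{4}$$

Inequality (3) involves the PIL of the comparator alone. Inequality (2) holds for all policies at once, so it survives any amount of tuning on predicted value. No bound on the features is needed. In the model of Theorem 1, where every prior on $\mathbb R^7$ fails, the halting prior with $B=2$ has expected regret at most $105\epsilon$.

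## 7 Conclusion

Under partial coverage, reweighting the members of a model class cannot in general reproduce pessimism, and tuning compensates only with about $\sqrt M$ candidates. For linear Gaussian dynamics, a prior that allows for halting restores the parametric rate with an exactly Bayesian agent.

Our lower bounds are worst-case statements about exact Bayes-optimal policies. They use near-ties of order $\epsilon$ and infinite action sets with unbounded signal-to-noise ratios, and they do not say that SOReL fails on typical benchmarks. We do not claim that the factor $d$ in (4) is optimal. Whether an explicit enlarged prior attains logarithmic dependence on $M$ for every finite class remains open.

# Supplementary Materials

## A Proofs

### A.1 Common Tools

**One-decision environments.** Both lower bounds use the following MDP. The first action produces a reward $r_0$. The agent then enters an absorbing state that pays $r_0$ forever and whose outcomes do not depend on $\theta$. A policy's return is therefore the expected reward of its first action, and a Bayes-optimal policy plays only actions that maximise posterior expected reward.

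The logger plays the unique optimal action $a$ with probability $1/C$, and otherwise plays a zero-reward *probe* $c$. Its occupancy $\mu=\rho^a/C+(1-1/C)\rho^c$ makes the instance $C$-covered. The numbers $n_a,n_c$ of samples of these two actions are binomial, with means $\epsilon^{-2}$ and $(C-1)\epsilon^{-2}$.

**A simulation lemma.** Put $h_\theta^2(x)=1-\int\sqrt{p_{\theta^\star}(y|x)p_\theta(y|x)}\,dy$. We repeatedly use
$$\mathbb E^\pi_{\theta^\star}\sum_{t\le T}f(x_t)=\frac{\mathbb E_{\rho^\pi}f}{1-\gamma}.$$
The next lemma is a form of the known subadditivity of squared Hellinger distance (Jayram, 2009). We include a direct proof.

**Lemma 1.** *Let $F\in[0,1]$ be a function of the history up to the outcome $y_T$, and let $H=\mathbb E_{\rho^\pi}h^2_\theta/(1-\gamma)$. Then $\mathbb E^\pi_{\theta^\star}F-\mathbb E^\pi_\theta F\le6\sqrt H$.*

*Proof.* Work under $\theta^\star$ and let $z_t=\sqrt{p_\theta(y_t|x_t)/p_{\theta^\star}(y_t|x_t)}-1$. Given the past and $x_t$, this has mean $-h^2_\theta(x_t)$ and second moment $2h^2_\theta(x_t)$. With $\Pi=\prod_{t\le T}(1+z_t)$, the difference to be bounded is
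$$\mathbb E[F(1-\Pi^2)]\le2\,\mathbb E(1-\Pi)_+.$$

We claim that $(1-\Pi)_+\le|\sum z_t|+4\sum z_t^2$. If some $z_t<-1/2$, the right side exceeds one. Otherwise the claim follows from $1-\Pi\le-\log\Pi$ and $\log(1+z)\ge z-z^2$.

The martingale sum $\sum_{t\le T}(z_t+h_\theta^2(x_t))$ has second moment at most $2H$. The difference is therefore at most $2(\sqrt{2H}+9H)$, which is at most $6\sqrt H$ when $\sqrt H\le1/6$. For larger $H$ the lemma is trivial. ∎

### A.2 Proof of Theorem 1

**The model.** Write $\theta=(g,t,v)\in\mathbb R\times\mathbb R^3\times\mathbb R^3$, with the coordinates of $t$ and $v$ indexed modulo 3. With $e_i$ the standard basis vectors, define the segments
$$K_i=\{(e_i,ze_i):z\in[0,1]\}\subset\mathbb R^6.$$

There is one group of actions for each integer *level* $n\ge100$. Every level-$n$ action emits $(y_0,y_1)$ with independent standard Gaussian noise, padded with pure noise to a common length. The *gate* $y_0$ has mean $n^3g$, and each payment below is multiplied by $\mathbf 1\{|y_0-n^2|\le3\}$. Let $\psi_n(g)>0$ be the probability of this event. The level-$n$ actions are as follows.

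- For $a_i$, the scalar $y_1$ has mean $-t_{i+1}/\sqrt n-t_{i-1}$. The payment is $\frac12\mathbf 1\{y_1>0\}$.
- For $b_i$ and $b_\bot$, the vector $y_1$ has mean $n^3(t,v)$. Its *label* is $i$ if $y_1/n^3$ is within distance $n^{-2}$ of $K_i$, and is $\bot$ if there is no such $i$. Action $b_i$ pays $\frac14-\frac1{10\sqrt n}$ on label $i$, pays $\frac12$ on label $\bot$, and pays zero otherwise. Action $b_\bot$ pays one on label $\bot$ and zero otherwise.
- For the probe $c_{i,z}$, where $z\in[0,1]$, the scalar $y_1$ has mean $n(v_i-zt_i+t_{i-1})$.

For every $g$ we have $\psi_n(g)\to0$. By dominated convergence, every posterior therefore has an optimal action.

Let $q_i(\theta)$ be the probability of label $i$. Let $K_i^+$ be the set of $\theta$ with $(t,v)$ within distance $2n^{-2}$ of $K_i$. By Chebyshev's inequality, $q_i\le6/n^2$ outside $K_i^+$, and $q_i\ge1-6/n^2$ when $(t,v)\in K_i$.

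**The instances.** Take $n=\lfloor(1-\gamma)N/2\rfloor$, assumed large. Draw $j$ uniformly from the three indices and $z$ uniformly from $[0,1]$. Set $\theta^\star=(1/n,e_j,ze_j)$, and let the logger play the level-$n$ actions $a_j$ and $c_{j,z}$ with equal probability.

At $\theta^\star$ we have $\psi_n>0.99$. For $n'\ne n$, the gate mean is at least $n'/2$ away from $n'^2$, so $\psi_{n'}<0.01$. Before gating, the level-$n$ values are:

- exactly $1/4$ for $a_j$;
- less than $1/4$ for $a_{j-1}$ and $b_j$;
- at most $\frac12\Psi(-1)<0.08$ for every other action.

Hence $a_j$ is uniquely optimal, and every action other than $a_j,a_{j-1},b_j$ has regret at least $0.99\cdot0.17>1/6$. It suffices to show that these three actions are not Bayes-optimal.

**The posterior.** Condition on $n_a,n_c$ and on all the noise variables, which are independent of $(j,z)$. Let $P'$ be the prior multiplied by $\psi_n(g)$ and by the likelihood of the observed gates. This finite measure does not depend on $(j,z)$.

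For both logged actions, $y_1$ has mean zero at $\theta^\star$. The remaining likelihood is therefore proportional to
$$\Lambda(\theta)=\exp\big(-\tfrac12(\alpha-\xi_a)^2-\tfrac12(\beta-\xi_c)^2\big),$$
where $\xi_a,\xi_c$ are the standardised noise sums and
$$\alpha=-\sqrt{n_a}\,\big(t_{j+1}/\sqrt n+t_{j-1}\big),\qquad\beta=n\sqrt{n_c}\,\big(v_j-zt_j+t_{j-1}\big).$$
Up to a common positive factor, the Bayes values of level-$n$ actions are their ungated values averaged under $\tilde P\propto\Lambda P'$.

For large $n$, with probability at least $0.99$ we have $1\le n_a,n_c\le2n$ and $|\xi_a|,|\xi_c|\le3$. On this event:

- On $K_{j+1}^+$, we have $|\alpha|\le2$ and $|\beta|\le1$, so $\Lambda\ge e^{-21}$.
- On $K_{j-1}^+$, we have $\beta\ge n/2$, so $\Lambda\le1/n$.
- On $K_j^+$, $\beta$ is affine in $z$ with slope at most $-n/2$, so $\int_0^1\Lambda\,dz\le6/n$.

Put $W_i=\int_{K_i^+}q_i\,dP'$. With probability at least $1/3$ over $j$, the largest of these is $W_{j+1}$. For each $j$, Markov's inequality gives $\int_{K_j^+}\Lambda q_j\,dP'\le60W_j/n$ with probability at least $0.9$ over $z$. All these events occur together with probability at least $0.99\cdot0.3>1/4$.

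On their intersection, let $p_i=\int q_i\,d\tilde P$ for each of the four labels. Since $\int\Lambda\,dP'\ge e^{-21}W_{j+1}$,
$$p_j+p_{j-1}\le\frac{61e^{21}}n+\frac{12}{n^2}=O(1/n).$$
Here and below, implied constants are universal.

**The decision.** Under $\tilde P$, action $b_\bot$ has ungated value $p_\bot$, and $b_{j+1}$ has ungated value
$$\tfrac12p_\bot+\Big(\tfrac14-\tfrac1{10\sqrt n}\Big)p_{j+1}.$$
The ungated values of $a_j$ and $a_{j-1}$ are at most $1/2$ everywhere. On $K_{j+1}^+$ they are at most
$$\tfrac12\Psi(-n^{-1/2}+4n^{-2})\le\tfrac14-\tfrac1{6\sqrt n}$$
for large $n$, because $\frac12\Psi'(0)>\frac16$. Multiply these values by $\sum_iq_i=1$ and integrate. This shows that $a_j$ and $a_{j-1}$ have average ungated value at most
$$\tfrac12p_\bot+\Big(\tfrac14-\tfrac1{6\sqrt n}\Big)p_{j+1}+O(1/n).$$
The same bound holds for $b_j$, whose average is at most $\frac12p_\bot+p_j$.

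If $p_\bot\ge1/2$, then $b_\bot$ exceeds this bound by at least $1/8-O(1/n)$. Otherwise $p_{j+1}\ge1/3$, and $b_{j+1}$ exceeds it by at least $1/(45\sqrt n)-O(1/n)$. For large $n$, none of the three actions is Bayes-optimal.

The failure probability exceeds $1/4$ on average over $(j,z)$, and hence for some fixed $(j,z)$. ∎

### A.3 Proof of the Lower Bound in Theorem 2

Set $L=\lfloor M/(8m)\rfloor$ and $k=L^2/(16M)$. Since $L\ge M/(16m)$,
$$k\ge\frac{M}{2^{12}m^2}\ge16\log M.$$
In a directed graph on $\{1,\dots,M\}$, write $S_u$ for the out-neighbours of $u$. Given a set $U$, call a vertex $u\notin U$ *shadowed on $U$* if some *witness* $v\ne u$ has $|(U\cap S_u)\setminus S_v|<k$.

**Lemma 2.** *There is a directed graph without loops or two-cycles in which $|S_u|\le L/2$ for every $u$, and fewer than $3L$ vertices are shadowed on any set of size $L$.*

*Proof.* Let $p=L/(4M)$. Independently for each unordered pair, insert one orientation with probability $p$, the other with probability $p$, and otherwise no edge. By the Chernoff bound and $L\ge128k$, the degree condition fails with probability at most $Me^{-L/12}<1/2$.

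Suppose that $3L$ vertices are shadowed on $U$, and choose a witness for each. A loopless graph of out-degree at most one is 3-colourable. Hence some $L$ of these vertices form a set $Y$ whose chosen witnesses $v_u$ all lie outside $Y$.

Fix $U$, $Y$ and $(v_u)_{u\in Y}$, for which there are at most $M^{3L}$ choices. Reveal all pairs except those joining $Y$ to $U$. This determines each set $U\cap S_{v_u}$, and the degree condition requires each to have size at most $L/2$.

In that case the counts $|(U\cap S_u)\setminus S_{v_u}|$, for $u\in Y$, are independent binomials with means at least $pL/2=2k$. Each is below $k$ with probability at most $e^{-k/4}$. The union bound gives $M^{3L}e^{-kL/4}\le M^{-L}<1/2$, so both conditions hold with positive probability. ∎

**The model.** Fix this graph and let $\Theta=\{1,\dots,M\}$. Put $\eta=\epsilon/16$ and $\delta=\min\{1/4,k\eta/2\}$, so that $\delta\ge2\eta$. For each vertex $v$ there are two actions, with the following losses:

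| | $\theta=v$ | $\theta\in S_v$ | otherwise |
|---|---|---|---|
| $a_v$ | $0$ | $2\eta$ | $\delta$ |
| $b_v$ | $\delta$ | $\eta$ | $\delta$ |

Each emits $y\sim\mathcal N(\Psi^{-1}(\frac12-\text{loss}),1)$ and pays $\mathbf 1\{y>0\}$. Thus loss equals regret, and $a_\theta$ is uniquely optimal at $\theta$. For every $E\subseteq\Theta$ and $\kappa\in\mathbb N$, there is also a probe $c_{E,\kappa}$ emitting $\mathcal N(\kappa\theta\,\mathbf 1\{\theta\notin E\},1)$. Probes pay zero and are never Bayes-optimal.

**Choosing the truth.** Fix priors $P_1,\dots,P_m$ and start with $Z=\emptyset$. While some prior has between $1$ and $L-1$ support points outside $Z$, add those points to $Z$. Each prior triggers this at most once, so finally $|Z|\le mL$. Every prior is then of one of two kinds.

- A *narrow* prior $P_l$ is supported in $Z$. Let $v_l$ be its smallest support point, and forbid the vertices of $S_{v_l}$.
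- A *wide* prior $P_l$ has at least $L$ support points outside $Z$. Let $U_l$ be its $L$ heaviest such points, and forbid $U_l$ and all vertices shadowed on $U_l$.

The set $Z$ and the forbidden vertices number at most $5mL<M$. Take $\theta^\star=u$ outside both. Put $E=\{u\}\cup(S_u\setminus Z)$, and let the logger play $a_u$ and $c_{E,\kappa}$.

**The data.** All $\theta\in E\setminus\{u\}$ have the same likelihood ratio to $u$, namely
$$\Lambda=\exp\big(\nu\sqrt{n_a}\,\xi-n_a\nu^2/2\big).$$
Here $\xi$ is standard normal and $\nu=\Psi^{-1}(\frac12-2\eta)$ satisfies $|\nu|\le8\eta=\epsilon/2$. Since $\Psi'\le0.4$ and $\mathbb E\sqrt{n_a}\le1/\epsilon$,
$$\mathbb P(\Lambda\ge1)\ge\tfrac12-0.2\,|\nu|\,\mathbb E\sqrt{n_a}\ge0.4.$$
Also $\mathbb P(n_c=0)\le e^{-1/\epsilon^2}\le e^{-4}$. The event $\{\Lambda\ge1,\ n_c\ge1\}$ therefore has probability greater than $1/3$.

The law of the outcomes does not depend on $\kappa$. We fix outcomes in this event and let $\kappa\to\infty$.

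**Narrow priors.** The posterior converges to the point mass at $v_l$. Its unique optimal action $a_{v_l}$ has regret $\delta$ at $u$, because $u\notin S_{v_l}\cup\{v_l\}$.

**Wide priors.** The posterior converges to a distribution on $E$, with unnormalised weight $P_l(u)$ at $u$ and $\Lambda P_l(\theta)$ elsewhere. Let $W$ be the total weight of $E\setminus\{u\}$, and let $\tau=\min_{U_l}P_l>0$. As $P_l(u)\le\tau$, the weighted loss of $b_u$ is at most
$$\eta W+\delta\tau\le\eta W+k\eta\tau/2.$$

An action with regret below $\delta$ at $u$ is either $a_u$, or is $a_v$ or $b_v$ with $u\in S_v$. In the latter case $v\notin E$, since there are no loops or two-cycles. Each such action therefore loses at least $\eta$ throughout $E\setminus\{u\}$.

Because $u$ is not shadowed on $U_l$, each such action also loses at least $2\eta$ on $k$ or more points of $U_l\cap S_u\subseteq E$. Each of these points has weight at least $\tau$. The action's weighted loss is thus at least $\eta W+k\eta\tau$, which is strictly more than that of $b_u$.

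**Conclusion.** These finitely many strict comparisons persist for all large $\kappa$. By Fatou's lemma, for some fixed $\kappa$ all $m$ policies simultaneously have regret at least $\delta$ with probability at least $1/3$. Hence
$$\mathfrak R(M,m)\ge\frac13\min\Big\{\frac14,\ \frac{M\epsilon}{2^{17}m^2}\Big\}.$$
Raising a likelihood to a positive power changes neither the limiting supports nor the inequality $\Lambda\ge1$, so the argument also covers tempered posteriors. ∎

### A.4 Proof of the Upper Bound in Theorem 2

Put $\ell=\log(M/\epsilon)\ge1$ and $\omega=1/(6\epsilon\sqrt\ell)$. For a $C$-covered instance $(u,\mu)$, let $\Lambda_\theta$ be the likelihood ratio of $\theta$ to $u$. Define
$$\sigma_\theta^2=N\,\mathbb E_\mu h^2_\theta,\qquad g_\theta=J^{\pi_u}(u)-J^{\pi_u}(\theta),\qquad R_\theta=\mathrm{Regret}(\pi_u,\theta).$$
Independence of the samples and Lemma 1 give
$$\mathbb E\Lambda_\theta=1,\qquad\mathbb E\Lambda_\theta^{1/2}\le e^{-\sigma_\theta^2},\qquad g_\theta\le6\epsilon\sigma_\theta.\tag{5}$$

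**Lemma 3.** *If $u\in\Theta'\subseteq\Theta$ and the prior is proportional to $e^{-\omega J^\star(\theta)}$ on $\Theta'$, then*
$$\mathbb E\,\mathrm{Regret}(\hat\pi,u)\le\epsilon+e^2\sum_{\theta\in\Theta'}R_\theta e^{-\omega R_\theta}.$$

*Proof.* We have $J^\star(\theta)-J^\star(u)=R_\theta-g_\theta$. The posterior odds of $\theta$ against $u$ are therefore $X_\theta e^{-\omega R_\theta}$, where $X_\theta=\Lambda_\theta e^{\omega g_\theta}$. Regrets are nonnegative, and the posterior expected regret of $\hat\pi$ is at most that of $\pi_u$. Hence
$$\mathrm{Regret}(\hat\pi,u)\le\sum_{\theta\in\Theta'}X_\theta R_\theta e^{-\omega R_\theta}.$$

By (5), $\omega g_\theta\le\sigma_\theta/\sqrt\ell$. If $\sigma_\theta\le2\sqrt\ell$, then $\mathbb EX_\theta\le e^2$. If $\sigma_\theta>2\sqrt\ell$, then
$$\mathbb P(X_\theta>1)\le\mathbb EX_\theta^{1/2}\le e^{-\sigma_\theta^2/2}\le\epsilon/M.$$
So outside an event of probability $\epsilon$, every $X_\theta$ of the second kind is at most one. On that exceptional event the regret is at most one, which proves the lemma. ∎

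Let $\Gamma_u=\{\theta:\mathrm{Regret}(\pi_u,\theta)\le(\log M)/\omega\}$. The function $Re^{-\omega R}$ is at most $1/\omega$ and decreases for $R\ge1/\omega$. The sum in Lemma 3 is therefore at most
$$\frac{|\Gamma_u\cap\Theta'|+\log M}{\omega}.$$
We now choose the $m$ priors in two stages.

**Point masses.** Start with $A=\Theta$. While some $v\in A$ has $|\Gamma_v\cap A|>2M/m$, add the point mass at $v$ to the list of priors and remove $\Gamma_v$ from $A$. This uses fewer than $m/2$ priors. If the truth was removed, one of them has regret at most $(\log M)/\omega$.

**Tilted priors.** Colour the remaining set $A$ independently and uniformly with $\lceil m/2\rceil$ colours. For $u\in A$, the number of other points of $\Gamma_u\cap A$ with the colour of $u$ is binomial with mean at most $4M/m^2$. By the exponential Markov inequality, it exceeds $8M/m^2+2\log M$ with probability at most $M^{-2}$. Some colouring therefore respects this bound for every $u\in A$.

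Add the prior of Lemma 3 for each nonempty colour class. The list has at most $m$ priors, and for every $C$-covered instance one of them has expected regret at most
$$\epsilon+6e^2\epsilon\sqrt\ell\,\Big(\frac{8M}{m^2}+3\log M+1\Big).$$
Since $1\le\log M\le M/m^2$, this is the claimed bound. ∎

**The pessimistic benchmark.** The rule of Uehara & Sun (2022) maximises the worst return over models whose likelihood is within a factor $e^{-\ell}$ of the maximum. By (5) and Markov's inequality, this set misses $u$ with probability at most $\epsilon$. It contains some $\theta$ with $\sigma_\theta^2>3\ell/2$ with probability at most $\epsilon$. Otherwise the rule's regret is at most the largest $g_\theta$ in the set. Its expected regret is thus at most $6\epsilon\sqrt{3\ell/2}+2\epsilon\le10\epsilon\sqrt\ell$.

### A.5 Proof of Theorem 3

**No policy is much overvalued.** Fix $\theta\ne\theta^\star$ and put
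$$\Delta=\theta-\theta^\star,\qquad Q=\|\Delta\|_\Sigma^2,\qquad V=\sum_{t\le T}\|\Phi(x_t)\Delta\|^2.$$
We have $V\le Q\|G_T\|_{\rm op}$. For an independent $\zeta\sim\chi^2_\lambda$, it follows that
$$\det(I+G_T)^{-\lambda/2}\le(1+V/Q)^{-\lambda/2}=\mathbb E_\zeta\, e^{-\zeta V/(2Q)}.$$

The likelihood ratio of $\theta$ to $\theta^\star$ along the rollout is $e^{S-V/2}$, where
$$S=\sum_{t\le T}\big\langle\Phi(x_t)\Delta,\ y_t-\Phi(x_t)\theta^\star\big\rangle.$$
Fix $\zeta$, and set $p=1+\zeta/Q$ and $X=e^{S-pV/2}$. Then $X^p$ is the likelihood ratio of $\theta^\star+p\Delta$ to $\theta^\star$, so $\mathbb E^\pi_{\theta^\star}X^p=1$. Bernoulli's inequality gives $(X-1)_+\le X^p/p$. Therefore
$$\mathbb E^\pi_\theta\big[r_Te^{-\zeta V/(2Q)}\big]=\mathbb E^\pi_{\theta^\star}[r_TX]\le J^\pi(\theta^\star)+\frac1p\le J^\pi(\theta^\star)+\frac Q\zeta.$$
Now $\mathbb E[1/\zeta]=1/(\lambda-2)$, and the posterior mean of $Q$ is $\bar Q$. Averaging over $\zeta$ and $\theta$ in (1) proves (2).

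**Covered policies are not much undervalued.** Apply Lemma 1 to $F=r_T\det(I+G_T)^{-\lambda/2}$, and note that
$$1-\det(I+G_T)^{-\lambda/2}\le\min\Big\{1,\tfrac\lambda2\,\mathrm{tr}\,G_T\Big\}\le\frac\lambda2\sum_{t\le T}\min\{1,v(x_t)\}.$$
Jensen's inequality over the posterior then gives
$$J^\pi(\theta^\star)-J^\pi_{\rm halt}\le6\sqrt{\frac{\mathbb E_\theta\,\mathbb E_{\rho^\pi}h_\theta^2}{1-\gamma}}+\frac{\lambda\,\mathbb E_{\rho^\pi}\min\{1,v\}}{2(1-\gamma)}.\tag{6}$$
Here $h_\theta^2(x)=1-e^{-\|\Phi(x)\Delta\|^2/8}$, which is at most one quarter of the KL divergence. Combining (6), the inequality $J^\pi_{\rm halt}\le J^{\hat\pi}_{\rm halt}$, and (2) applied to $\hat\pi$ proves (3).

**The rate.** Condition on the logged pairs $x_1,\dots,x_N$. If $\|\theta^\star\|\le B$, then
$$\mathbb E\big[(\hat\theta-\theta^\star)(\hat\theta-\theta^\star)^\top\big]=\Sigma^{-1}\big(\Sigma-B^{-2}I+B^{-4}\theta^\star\theta^{\star\top}\big)\Sigma^{-1}\preceq\Sigma^{-1}.$$
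Averaging over both the data noise and the posterior gives $\mathbb E[\Delta\Delta^\top]\preceq2\Sigma^{-1}$. Hence $\mathbb E\bar Q\le2d$ and $\mathbb E\,h_\theta^2(x)\le\min\{1,v(x)\}$.

Draw one more $x\sim\mu$ and write $A=\Phi(x)\Sigma^{-1}\Phi(x)^\top$. The leverage of $x$ in the enlarged sample is
$$\mathrm{tr}\Big(\Phi(x)\big(\Sigma+\Phi(x)^\top\Phi(x)\big)^{-1}\Phi(x)^\top\Big)=\mathrm{tr}\big(A(I+A)^{-1}\big)\ge\frac{v(x)}{1+v(x)}\ge\tfrac12\min\{1,v(x)\}.$$
The $N+1$ leverages are exchangeable and sum to at most $d$. Together with $\rho^\pi\le C\mu$, this gives
$$\frac{\mathbb E\,\mathbb E_{\rho^\pi}\min\{1,v\}}{1-\gamma}\le\frac{2Cd}{(1-\gamma)(N+1)}\le2d\epsilon^2.$$
Finally, take expectations in (6) and (2), and use $2+1/\epsilon\le\lambda\le4/\epsilon$:
$$\mathbb E\big[J^\pi(\theta^\star)-J^{\hat\pi}(\theta^\star)\big]\le6\sqrt{2d}\,\epsilon+\lambda d\epsilon^2+\frac{2d}{\lambda-2}\le15\,d\,\epsilon.$$
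This proves (4). ∎
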